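\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\e}{\mathsf{e}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dens}{dens}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Rigidity Theorem for the Coverage Depth of \\ Good Codes Over Small Alphabets}
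\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coverage depth of a code is the expected number of random reads needed to recover the data. We study linear codes over a fixed field $\F_q$, of rate tending to $R\in(0,1)$, whose distance and dual distance grow linearly and which are not close to codes over a proper subfield. The last condition is void when $q$ is prime. We prove that if the coverage depth of such codes stays within a constant of the MDS bound, then the number of distinct reads they need beyond their dimension converges in law to that of a uniformly random matrix. If the relative distances satisfy $\delta/(1-R)+\delta^\perp/R>1-1/q$, then these codes minimize the coverage depth among all linear codes, up to an additive $o(1)$. For square $q\ge81$, the same optimality holds for every sequence of algebraic geometry codes with $R(1-R)>1/(\sqrt q-1)$ whose evaluation points attain the Drinfeld--Vl\u{a}du\c{t} bound, whatever the divisors. The proofs combine exchangeability, a commutator argument, and descent to subfields.
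\end{abstract}

\section{Introduction}
DNA is attractive for archival storage because it is dense and long-lived. A file is encoded into $n$ strands, many copies of each strand are pooled, and the sequencer returns strands picked at random from the pool. The cost of retrieval is therefore governed by the number of reads. Minimizing its expectation is the \emph{coverage depth problem} of Bar-Lev, Sabary, Gabrys and Yaakobi~\cite{cover}, who showed that MDS codes are optimal whenever they exist.

Bertuzzo, Ravagnani and Yaakobi~\cite{source} asked what can be achieved when the field is too small for MDS codes. They computed the coverage depth of simplex and Hamming codes, and found that long simplex codes exceed the MDS bound by
\[
c_q=\sum_{i\ge1}\frac1{q^i-1}
\]
reads. More families were computed in~\cite{sequel}. Simplex codes were proved optimal in~\cite{gross,kong}, and Hamming and first-order Reed--Muller codes in~\cite{gross}. These optimal families have rate tending to $0$ or $1$. At constant rate, random codes stay within a constant of the MDS bound~\cite{wang,gross}. This does not tell us whether a \emph{given} code of constant rate is optimal, or which properties make it so.

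This paper shows that the behavior of random codes is forced. Fix $q$ and a rate $R\in(0,1)$. Consider codes of linear distance and linear dual distance that are not close to codes over a proper subfield. We prove that the number of distinct reads needed beyond the dimension either escapes to infinity or follows the law given by a uniformly random matrix: every limit law is a mixture of these two. Nothing is assumed about symmetry, weight distributions or the way the codes are built.

Consequently, a rough bound on the number of reads turns into an exact one. For the codes just described, one inequality between the distance and the dual distance implies that the excess over the MDS bound tends to $c_q/(1-R)$, which is the least possible value. We apply this to algebraic geometry (AG) codes, the usual substitute for MDS codes over a small field. Their designed distance only bounds the excess by a multiple of the genus, which grows linearly with the length. We prove that they are optimal up to $o(1)$ reads, for every choice of divisor, when the ratio of genus to length is below an explicit bound depending on $q$ and $R$.

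The closest earlier results on AG codes that we know of either let the field grow faster than the square of the genus~\cite{pcz}, or choose the evaluation points at random and allow a linear slack~\cite{bdgz}. Our proof borrows several ideas. The limit space is the semi-infinite Grassmannian studied by Neretin~\cite{neretin}. Gnedin and Olshanski~\cite{go} classified random subspaces invariant under the infinite general linear group, whereas we start from invariance under permutations only. To pass from permutations to linear maps we adapt the high entropy argument of Einsiedler and Katok~\cite{ek}. Codes close to a subfield also appear as an exceptional case in the matroid structure theory of Geelen, Gerards and Whittle~\cite{ggw}, which Nelson and van Zwam~\cite{nvz} applied to good codes. We do not use that theory.

The paper is organized as follows. Section~\ref{sec:problem} states the problems and the main theorem. Section~\ref{sec:limit} attaches a limit object to a sequence of codes, and Section~\ref{sec:rigid} determines its structure. Section~\ref{sec:subfield} treats subfields and completes the proof. Sections~\ref{sec:distance} and~\ref{sec:ag} contain the applications.

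\section{Problem Statement}\label{sec:problem}
Throughout, $q$ is a fixed power of a prime $p$ and $\F=\F_q$. We consider sequences $(\mC_n)$ of linear $[n,k]_q$ codes, where $n$ runs over an infinite set and $k/n\to R\in(0,1)$. A sequence is \textbf{good} if $d(\mC_n)\ge\delta n$ for some $\delta>0$ and all large $n$. Reads are error-free. A set of coordinates is an \textbf{information set} if no nonzero codeword vanishes on it.

\begin{problem}[\textbf{The Coverage Depth Problem}~\cite{cover,source}]\label{pr:one}
Coordinates of $\mC$ are drawn uniformly and independently. Determine the expected number $\E[\mC]$ of draws until they form an information set.
\end{problem}

\begin{problem}[\textbf{The Optimal Coverage Depth Problem}~\cite{source}]\label{pr:two}
Determine the minimum $\E_{\rm opt}[n,k]_q$ of $\E[\mC]$ over all $[n,k]_q$ codes, and find codes attaining it.
\end{problem}

The MDS bound of~\cite{cover} states that $\E[\mC]$ is at least
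\[
\widehat\E[n,k]=\sum_{i=0}^{k-1}\frac n{n-i}.
\]
We also need the following form of the optimality of simplex codes.

\begin{theorem}[see {\cite[Theorem~IV.1]{gross}}]\label{thm:simplex}
For any distribution whose support spans $\F^r$, the expected number of independent samples needed to span $\F^r$ is at least $s_r=\sum_{i=0}^{r-1}(q^r-1)/(q^r-q^i)$.
\end{theorem}

One has $s_r-r\to c_q$; see~\cite{source}. A routine consequence gives our benchmark.

\begin{proposition}\label{prop:lower}
If $k/n\to R\in(0,1)$, then
\[
\E_{\rm opt}[n,k]_q\ge\widehat\E[n,k]+\frac{c_q}{1-R}-o(1).
\]
\end{proposition}
\begin{proof}
Fix $r$ and wait until $k-r$ distinct coordinates have been drawn. The codewords vanishing on them contain an $r$-dimensional subcode. By Theorem~\ref{thm:simplex}, we need on average at least $s_r$ further draws from the other $n-k+r$ coordinates. Hence
\[
\E[\mC]\ge\sum_{i=0}^{k-r-1}\frac n{n-i}+\frac{n\,s_r}{n-k+r}.
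\]
The right side is $\widehat\E[n,k]+(s_r-r)/(1-R)+o(1)$. Let $r\to\infty$.
\end{proof}

Listing the coordinates by first appearance orders them uniformly at random.

\begin{definition}
The \textbf{overhead} $\tau(\mC)$ is the least $u$ such that the first $k+u$ coordinates in a uniformly random order form an information set.
\end{definition}

The waiting times between new coordinates are independent of this order, so
\begin{equation}\label{eq:gap}
\E[\mC]-\widehat\E[n,k]=\sum_{u=0}^{n-k-1}\frac{n}{n-k-u}\Pr[\tau(\mC)>u].
\end{equation}
Let $Y_q$ be a nonnegative integer random variable with
\[
\Pr[Y_q\le u]=\prod_{i>u}(1-q^{-i}),\qquad u\ge0.
\]
This is the limit law of the number of uniform vectors, beyond $r$, needed to span $\F^r$ as $r\to\infty$. Its mean is $c_q$.

\begin{definition}
The sequence $(\mC_n)$ is \textbf{nearly defined over} a subfield $K\subseteq\F$ if, after multiplying the coordinates by suitable nonzero scalars, $\dim_K(\mC_n\cap K^n)=k-o(n)$. It is \textbf{genuinely $q$-ary} if no subsequence is nearly defined over a proper subfield.
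\end{definition}

Every sequence over a prime field is genuinely $q$-ary. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $(\mC_n)$ be good and genuinely $q$-ary, of rate tending to $R\in(0,1)$.
\begin{enumerate}
\item Every subsequential limit law of $\tau(\mC_n)$ on $\{0,1,\dots,\infty\}$ is the law of $Y_q+Z$, where $Z$ is independent of $Y_q$ and takes values in $\{0,1,\dots,\infty\}$.
\item If $(\mC_n^\perp)$ is also good, then $Z\in\{0,\infty\}$.
\item If $(\mC_n^\perp)$ is good and $\E[\mC_n]-\widehat\E[n,k]$ is bounded, then $\tau(\mC_n)\to Y_q$ in law.
\end{enumerate}
\end{theorem}

\begin{remark}
Each exception occurs. A random code over a subfield $K$, extended to $\F$, has limit law $Y_{|K|}$. Repeating one coordinate of a random code produces a Bernoulli variable $Z$ of mean $R^2$. The direct sum of a good code with itself has $Z=\infty$, because the reads split unevenly between the two halves.
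\end{remark}

\section{A Limit Object}\label{sec:limit}
The overhead is decided by the reads near time $k$. We move that time to the origin and let $n$ tend to infinity.

Consider sequences $v=(v_x)_{x\in\Z}$ over $\F$ that vanish for all sufficiently negative $x$. For a subspace $V$ of such sequences, put
\[
V_t=\{v\in V: v_x=0\text{ for all }x\le t\}.
\]

\begin{definition}
Let $\Omega$ be the set of subspaces $V$ such that $\dim V_t\ge-t$ for all $t$ and $V_t=0$ for some $t$. Let $\tau(V)$ be the least $t$ with $V_t=0$. The integer $\dim V_t+t$ is nonnegative and nondecreasing in $t$. Its constant value for very negative $t$ is the \textbf{index} $\ind(V)$.
\end{definition}

The $r$-th \emph{window} of $V$ is the projection of $V_{-r}$ onto the coordinates in $(-r,r]$. The set $\Omega^s=\{\tau\le s\}$ is the inverse limit of its finite sets of windows. It is thus compact, its clopen subsets are those determined by one window, and it is clopen in $\Omega^{s+1}$. All permutations of $\Z$ below have finite support.

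Place the coordinates of $\mC_n$ in uniformly random order at the positions $-k+1,\dots,n-k$, and adjoin the unit vectors at all positions $x\le-k$. This gives a random $V^{(n)}\in\Omega$ with $\tau(V^{(n)})=\tau(\mC_n)$. By a diagonal argument, every subsequence has a further subsequence along which the law of $V^{(n)}$, restricted to each $\Omega^s$, converges weakly. The limits define a measure $\mu$ on $\Omega$ of mass at most $1$, and
\begin{equation}\label{eq:limit}
\Pr[\tau(\mC_n)=u]\to\mu(\tau=u)\quad\text{for all }u\ge 0.
\end{equation}
Until the end of Section~\ref{sec:subfield}, we work along such a subsequence and assume $d(\mC_n)\ge\delta n$.

\begin{lemma}\label{lem:limit}
The measure $\mu$ has the following properties.
\begin{enumerate}
\item It is invariant under permutations of $\Z$.
\item Almost everywhere, the support of each nonzero $v\in V$ has lower density at least $\delta/2$ in the positive integers.
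\item If $(\mC_n^\perp)$ is good, then $\ind(V)=0$ almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
A permutation supported in $(-s,s]$ acts continuously on $\Omega^s$ and preserves the law of $V^{(n)}$ for large $n$. This proves the first claim.

On $\Omega^s$, the space $V_{-r}$ has at most $q^{r+s}$ elements. Condition on the first $k-r$ coordinates of $\mC_n$. By Hoeffding's inequality, a given nonzero word of $V^{(n)}_{-r}$ has fewer than $\delta N/2$ nonzero entries at positions $1,\dots,N$ with probability at most $\exp(-\delta^2N/2)$. Take a union bound, let $n\to\infty$, and apply the Borel--Cantelli lemma.

Finally, let $d(\mC_n^\perp)\ge\delta^\perp n$. The integer $\dim V^{(n)}_t+t$ is the dimension of the space of dual codewords supported on the first $k+t$ coordinates. Let $t$ decrease. While this dimension is positive, it drops at each step with conditional probability at least $\delta^\perp$. If $\tau\le s$, it equals $s$ at $t=s$. Therefore
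\[
\mu(\tau\le s,\ \ind\ge1)\le\Pr[\mathrm{Bin}(r+s,\delta^\perp)<s]
\]
for every $r$, and the right side tends to $0$.
\end{proof}

We describe elements of $\Omega$ by systematic generator matrices.

\begin{notation}
Let $B\subseteq\Z$ differ from $(-\infty,0]$ in a finite set. The \textbf{chart} $\Omega_B$ consists of those $V$ that project bijectively onto the finitely supported vectors indexed by $B$. Such a $V$ has a basis $(A_x)_{x\in B}$, where $A_x$ restricts to the $x$-th unit vector on $B$. We identify $V$ with the matrix $(A_{xy})$, $x\in B$, $y\notin B$.
\end{notation}

Every $V$ lies in a chart: take $t$ with $\dim V_t+t=\ind(V)$, and add to $(-\infty,t]$ a minimal information set of $V_t$. More precisely, given disjoint finite sets $I,I'$, almost every $V$ lies in a chart with $I\subseteq B$ and $I'\cap B=\emptyset$. Indeed, the measure of this event does not change if a permutation moves $I$ far to the left and $I'$ far to the right. The restriction of $\mu$ to a chart is invariant under separate permutations of rows and columns.

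We use de Finetti's theorem in the following form~\cite{kallenberg}. In an exchangeable labeling of an infinite set by finitely many labels, each label has a frequency, which is the same along every fixed infinite subset. Given the invariant $\sigma$-field, the labels are independent and distributed according to these frequencies. The same holds jointly for two sets permuted separately. In particular, a label that occurs has positive frequency. We write $\dens$ for frequencies.

\section{A Rigidity Result}\label{sec:rigid}
We show that invariance under permutations forces invariance under many elementary linear maps. For $x\ne y$ and $a\in\F$, let $\e_{xy}(a)$ add $a$ times coordinate $x$ to coordinate $y$. These maps and the permutations generate a countable group $\Gamma$, which acts on $\Omega$ and preserves the index.

Let $\tilde\mu$ be a convex combination, with positive weights, of all $\Gamma$-translates of $\mu$. Call $V$ \textbf{live} if $(d\mu/d\tilde\mu)(V)>0$. On the live points, let $J(g,\cdot)$ be the density of the measure $E\mapsto\mu(gE)$ with respect to $\mu$. We discard $\Gamma$-invariant $\tilde\mu$-null sets as needed, so that every almost sure statement holds at all live points.

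For live $V$, we have $J(g,V)>0$ exactly when $gV$ is live. In that case the chain rule gives
\begin{equation}\label{eq:chain}
J(hg,V)=J(h,gV)\,J(g,V).
\end{equation}
Permutations have $J=1$. Any injective measurable map $V\mapsto g(V)V$ with $J(g(V),V)=1$ preserves $\mu$.

\begin{notation}
For live $V$, write $J_{xy}(a)=J(\e_{xy}(a),V)$, and let
\begin{align*}
\mS_{xy}&=\{a: J_{xy}(a)>0\},\\
\mT_{xy}&=\{b: J_{xy}(a+b)=J_{xy}(a)\text{ for all }a\}.
\end{align*}
\end{notation}

Since $J_{xy}(0)=1$, the additive group $\mT_{xy}$ is contained in $\mS_{xy}$. These objects are equivariant under permutations. In a chart with $x\in B$ and $y\notin B$, the conditional law of $A_{xy}$ given all other entries assigns to $A_{xy}+a$ a probability proportional to $J_{xy}(a)$.

\begin{lemma}\label{lem:local}
If $V$ and $V'=\e_{uv}(b)V$ are live, then they have the same function $J_{xy}$ whenever $\{x,y\}\ne\{u,v\}$. If $b\in\mT_{uv}$, they also have the same $J_{uv}$, and $J_{uv}(b)=1$.
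\end{lemma}
\begin{proof}
Suppose $u\notin\{x,y\}$, and take a chart containing $V$ with $x,u\in B$ and $y\notin B$. Then $V'$ lies in the same chart, and its matrix differs only in row $u$.

By exchangeability, deleting row $u$ does not change the joint law of $A_{xy}$ and the other entries. So the conditional probabilities of a value of $A_{xy}$, given the other entries with or without row $u$, have the same $L^2$ norm. One is an orthogonal projection of the other, so they coincide. Thus $J_{xy}$ does not depend on row $u$.

If $v\notin\{x,y\}$, take instead $x\in B$ and $y,v\notin B$. Only column $v$ changes, and the same argument applies. The last assertion follows from~\eqref{eq:chain}.
\end{proof}

\begin{lemma}\label{lem:comm}
For distinct $x,y,z$, if $a\in\mS_{xy}$ and $b\in\mS_{yz}$, then $ab\in\mT_{xz}$.
\end{lemma}
\begin{proof}
For every $c\in\F$ we have
\[
\e_{xz}(c)\,\e_{yz}(b)\,\e_{xy}(a)=\e_{xz}(c+ab)\,\e_{xy}(a)\,\e_{yz}(b).
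\]
Evaluate $J$ on both sides using~\eqref{eq:chain} and Lemma~\ref{lem:local}. After cancelling $J_{xy}(a)J_{yz}(b)>0$, we get $J_{xz}(c)=J_{xz}(c+ab)$.
\end{proof}

To use this relation, we must show that the sets $\mS_{xy}$ are nonzero. In a chart, the set $A_{xy}+\mS_{xy}$ is the support of a conditional law, so it is a function of the entries other than $A_{xy}$. We approximate it by a function of finitely many entries. Thus, for each $\varepsilon>0$, there are finite sets $I\subseteq B$ and $Q\subseteq\Z\setminus B$ and a function $\Phi$ such that
\begin{equation}\label{eq:predict}
A_{xy}+\mS_{xy}=\Phi(A_{IQ},A_{xQ},A_{Iy})
\end{equation}
outside a subset of $\Omega_B$ of measure at most $\varepsilon$. By exchangeability, the same $\Phi$ works for each row $x\notin I$ and each column $y\notin Q$. We may arrange that $I$ avoids any one prescribed row.

\begin{lemma}\label{lem:positive}
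Almost everywhere, for every $x$, the set $\{z:\mT_{xz}\ne\{0\}\}$ has positive density.
\end{lemma}
\begin{proof}
Call $x$ \emph{isolated} if $\mS_{xy}=\{0\}$ for all $y$. Suppose that $x$ is isolated on a set of measure $\theta>0$ in a chart with $x\in B$. Take $\varepsilon<\theta\delta/5$ in~\eqref{eq:predict}.

By Markov's inequality, a given row outside $I$ has positive measure of being isolated and violating~\eqref{eq:predict} on a set of columns of density less than $\delta/5$. By de Finetti's theorem, with positive measure there are infinitely many such rows. Two of them, $x'$ and $x''$, agree on $Q$, and so have the same predictions. The nonzero word $A_{x'}-A_{x''}$ then has support of density less than $2\delta/5$. This contradicts Lemma~\ref{lem:limit}.

Hence, for each $x$, there are infinitely many $y$ with $\mS_{xy}\ne\{0\}$. Choose one, and choose $z\ne x$ with $\mS_{yz}\ne\{0\}$. Lemma~\ref{lem:comm} gives $\mT_{xz}\ne\{0\}$, and de Finetti's theorem gives positive density.
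\end{proof}

Fix a chart and a row $x$. Let $U$ be the additive group of finite sums $\sum_{z\in B\setminus\{x\}}a_zA_z$ with $a_z\in\mT_{xz}$. For a finite set $Q$ of columns, let $U_Q$ be the subgroup vanishing on $Q$, and put
\[
D_Q=\{y\notin B\cup Q: w_y\notin\mS_{xy}\text{ for some }w\in U_Q\}.
\]

\begin{lemma}\label{lem:key}
For every $\varepsilon>0$ there is a finite $Q$ with $\int_{\Omega_B}\dens(D_Q)\,d\mu\le2\varepsilon$.
\end{lemma}
\begin{proof}
Take $I\not\ni x$, $Q$ and $\Phi$ as in~\eqref{eq:predict}, and fix a column $y\notin Q$. On the event $y\in D_Q$, choose a witness $w=\sum a_zA_z$, namely the first in a fixed enumeration of the coefficient vectors. Apply the maps $\e_{xz}(a_z)$ to $V$. The result $V'$ is obtained by subtracting $w$ from row $x$ of the matrix.

By Lemma~\ref{lem:local}, this operation has $J=1$ and leaves all the functions $J_{xv}$ unchanged. It also leaves the other rows unchanged. So $V'$ has the same first witness, and $V\mapsto V'$ is injective and preserves $\mu$.

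The right side of~\eqref{eq:predict} is the same at $V$ and $V'$, since $w$ vanishes on $Q$. The left side is different, since $w_y\notin\mS_{xy}$. Thus~\eqref{eq:predict} fails at $V$ or at $V'$, and the event $y\in D_Q$ has measure at most $2\varepsilon$.
\end{proof}

The next step uses the finiteness of $\mu$. It excludes the behavior of direct sums.

\begin{lemma}\label{lem:complete}
Almost everywhere, $\mS_{xy}\ne\{0\}$ for all $x\ne y$.
\end{lemma}
\begin{proof}
Fix $x$, and consider the disjoint sets
\[
\Sigma=\{z:\mT_{xz}\ne\{0\}\},\qquad\Lambda=\{z:\mS_{xz}=\{0\}\}.
\]
Let $\sigma$ and $\zeta$ be their densities. By Lemma~\ref{lem:positive}, $\sigma>0$. It suffices to show that $\zeta=0$ almost everywhere.

Suppose not. By Lemma~\ref{lem:key}, there are a chart with $x\in B$ and a finite $Q$ such that
\[
\mA=\{V\in\Omega_B:\zeta>0,\ \dens(D_Q)\le\zeta/4\}
\]
has positive measure. Fix sets $I\subseteq B\setminus\{x\}$ and $I'\subseteq\Z\setminus(B\cup Q)$, both of size $u$. Let $\mD$ be the subset of $\mA$ on which
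\[
I\subseteq\Sigma,\qquad I'\subseteq\Lambda,\qquad|I'\cap D_Q|\le u/2.
\]
Apply de Finetti's theorem to the permutations of $B\setminus\{x\}$ and of $\Z\setminus(B\cup Q)$. They preserve $\mA$. Given their invariant $\sigma$-field, the first two conditions have probability $(\sigma\zeta)^u$. The third then has probability at least $1/2$, by Markov's inequality. Hence
\begin{equation}\label{eq:transport}
\int_{\mD}(\sigma\zeta)^{-u}\,d\mu\ge\mu(\mA)/2.
\end{equation}

On $\mD$, choose nonzero $a_z\in\mT_{xz}$ for $z\in I$. The $\F_p$-combinations of the words $a_zA_z$ that vanish on $Q$ span an $\F$-space of dimension at least $u-c$, where $c=|Q|\log_pq$. This space vanishes on $B\setminus I$ and on $I'\setminus D_Q$. So the words of $V$ vanishing on $(B\setminus I)\cup I'$ have dimension at least $u/2-c$.

Let $h(V)<\infty$ be the dimension of the space of words of $V$ that vanish on $B$. A permutation swapping $I$ and $I'$ preserves $\sigma$ and $\zeta$, and maps $\mD$ into the event
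\[
\zeta>0,\qquad h\ge u/2-c,\qquad I'\subseteq\Sigma,\qquad I\subseteq\Lambda.
\]
The function $h$ is measurable for the invariant $\sigma$-field above. So the integral of $(\sigma\zeta)^{-u}$ over this event is at most $\mu(h\ge u/2-c)$. This tends to $0$ as $u\to\infty$, contradicting~\eqref{eq:transport}.
\end{proof}

\begin{proposition}\label{prop:field}
For almost every $V$ there is a subfield $K(V)\subseteq\F$ such that each $\mS_{xy}$ equals $\mT_{xy}$ and is a one-dimensional $K(V)$-subspace of $\F$. Moreover, $\mS_{xy}\mS_{yz}=\mS_{xz}$ for distinct $x,y,z$.
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:comm} and~\ref{lem:complete} give
\[
\max\{|\mS_{xy}|,|\mS_{yz}|\}\le|\mT_{xz}|\le|\mS_{xz}|.
\]
Permuting $x,y,z$ shows that all these sets have one size $\kappa$, and that $\mS_{xy}=\mT_{xy}$ is a group. Also $b\,\mS_{xy}=\mS_{xz}$ for every nonzero $b\in\mS_{yz}$.

The subfield $\{c:c\,\mS_{xy}\subseteq\mS_{xy}\}$ therefore contains all ratios of nonzero elements of $\mS_{yz}$, so it has at least $\kappa$ elements. Since $\mS_{xy}$ is a nonzero vector space over it, it has exactly $\kappa$ elements.
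\end{proof}

Fix $x,t\in\Z$. For $y\ne x$, let $\lambda_y$ be the least nonzero element of $\mS_{xy}$ in a fixed ordering of $\F$. Let $\varphi_y$ be the $y$-th coordinate functional on $V_t$. We identify $V_t^*$ with $\F^{\dim V_t}$ through a uniformly random basis.

\begin{proposition}\label{prop:columns}
There is a random $K(V)$-subspace $M\subseteq V_t^*$ that spans $V_t^*$ over $\F$ and has the following property. Given $K(V)$, $\ind(V)$, $\dim V_t$ and $M$, the vectors $X_y=\lambda_y^{-1}\varphi_y$, for $y>\max(x,t)$, are independent and uniform on $M$.
\end{proposition}
\begin{proof}
Condition on $K(V)=K$, on the index and on $\dim V_t$. The sequence $(X_y)$ is exchangeable; let $\nu$ be its limiting empirical distribution.

For $a\in K$ and distinct $y,z>\max(x,t)$, we have $a\lambda_z/\lambda_y\in\mT_{yz}$. By Lemma~\ref{lem:local}, applying $\e_{yz}(a\lambda_z/\lambda_y)$ preserves the $\lambda$'s, the conditioning and the measure. It replaces $X_z$ by $X_z+aX_y$ and does not change $\nu$. Hence $\nu$ is invariant under translation by the $K$-multiples of every point of its support. It is therefore uniform on a $K$-subspace $M$. This subspace spans $V_t^*$ because, by Lemma~\ref{lem:limit}, no nonzero word has finite support.
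\end{proof}

\section{Descent to a Subfield}\label{sec:subfield}
The limit object sees only boundedly many dimensions of the code at a time. We now show that a subfield detected there controls almost the entire code.

\begin{proposition}\label{prop:descent}
If $\mu(K(V)=K)>0$ for a proper subfield $K$, then the subsequence defining $\mu$ is nearly defined over $K$.
\end{proposition}

We prove this through three lemmas, under the hypothesis of the proposition. Put $\kappa=|K|$ and $\ell=[\F:K]$.

\begin{lemma}\label{lem:defect}
There are integers $j,\rho\ge0$ and an event $\mA\subseteq\Omega_{(-\infty,j]}$ of measure $\theta>0$ on which $K(V)=K$ and the following holds for every $r\ge1$. The space $M$ of Proposition~\ref{prop:columns}, for $x=j$ and $t=j-r$, satisfies $\dim_KM\le r+\rho$.
\end{lemma}
\begin{proof}
By permutation invariance, some chart with $B=(-\infty,j]$ meets $\{K(V)=K\}$ in positive measure. Apply Lemma~\ref{lem:key} with $x=j$. It gives a set $Q$ such that $\dens(D_Q)<1/2$ on a subset $\mA$ of positive measure.

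Here $U$ is the $K$-span of the words $\lambda_zA_z$ with $z<j$, and $V_{j-r}$ has basis $A_{j-r+1},\dots,A_j$. So $U_Q\cap V_{j-r}$ contains at least $r-\rho_0$ words that are $\F$-independent, where $\rho_0=1+\ell|Q|$. For each such word $w$, we have $X_y(w)\in K$ with frequency more than $1/2$. Thus the subspace $\{\varphi\in M:\varphi(w)\in K\}$ is all of $M$. Extending these words to a basis of $V_{j-r}$ shows that $\dim_KM\le r+\ell\rho_0$.
\end{proof}

Let $N$ be a $K$-subspace of an $r$-dimensional $\F$-space. Write $\overline N$ for the law of $\F\varphi$, with $\varphi$ uniform in $N$. Each atom of this law has mass at least $q^{-r}$. Call $\varphi\in N$ \textbf{simple} if $\varphi\ne0$ and $\F\varphi\cap N=K\varphi$.

\begin{lemma}\label{lem:unique}
Let $N$ and $N'$ be $K$-subspaces that both span an $r$-dimensional $\F$-space, with $\dim_KN\le r+\rho+1$. All but a fraction $q\kappa^{2\rho+2-r}$ of the elements of $N$ are simple. If $r$ is large in terms of $\rho$ and $q$, and $\overline N,\overline{N'}$ have the same support, then $N'=cN$ for some $c\in\F^*$.
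\end{lemma}
\begin{proof}
Let $c\notin K$. Since $N$ contains an $\F$-basis, we have $\dim_K(N+cN)\ge2r$. Hence $\dim_K(N\cap cN)\le2\rho+2$, which gives the first claim.

The spaces $cN$ cover $N'$, so one of them meets $N'$ in at least $|N'|/q$ elements. Suppose it does not contain $N'$. Then it misses at least half of $N'$, so some $c'N$ with $c'/c\notin K$ meets $N'$ in at least $|N'|/(2q)$ elements. These two subgroups of $N'$ intersect in at least $\kappa^r/(2q^2)$ elements, which is too many for large $r$.

Thus $N'\subseteq cN$. If the inclusion were strict, some simple element of $cN$ would lie outside $N'$. Its line would then be missing from the support of $\overline{N'}$.
\end{proof}

We return to the finite code $\mC=\mC_n$. For a set $S$ of coordinates, let $\mC[S]$ be the subcode vanishing on $S$. We again write $\varphi_z$ for the coordinate functionals.

\begin{definition}
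The set $S$ is \textbf{$r$-regular} if $\dim\mC[S]=r$ and there is a $K$-subspace $M\subseteq\mC[S]^*$, called a \textbf{model}, such that:
\begin{itemize}
\item $M$ spans $\mC[S]^*$ over $\F$, and $\dim_KM\le r+\rho$;
\item for uniform $z\notin S$, the law of $\F\varphi_z$ is within $q^{-2r}$ of $\overline M$ in total variation.
\end{itemize}
Fix a model for each regular set. A coordinate $z\notin S$ is \textbf{stray} for $S$ if $\varphi_z$ is not an $\F$-multiple of an element of $M$.
\end{definition}

Rescaling a model changes none of these notions. We will use the following observation twice. Suppose $S$ is regular, $S\subseteq T$, and the model $M$ restricts onto $N\subseteq\mC[T]^*$. If $z\notin T$ is not stray for $S$, then
\begin{multline}\label{eq:lift}
\varphi_z|_{\mC[T]}=\lambda\varphi,\ \text{ with }\lambda\ne0\text{ and }\varphi\in N\text{ simple}\\
\Longrightarrow\ \varphi_z|_{\mC[S]}\in\lambda M.
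\end{multline}
Indeed, $\varphi_z|_{\mC[S]}\in\lambda'M$ for some $\lambda'\ne0$, and simplicity forces $\lambda'/\lambda\in K$.

\begin{lemma}\label{lem:stray}
Let $r$ be large and fixed, and let $S$ be a uniform set of size $k+j-r$. Define $\xi$ as the number of stray coordinates if $S$ is $r$-regular, and as $0$ otherwise. For large $n$, the mean of $\xi$ is at most $b_0=2(\rho+1)/R$.
\end{lemma}
\begin{proof}
Let $|T|=|S|+1$. Call $y\in T$ \emph{special} if $T\setminus\{y\}$ is $r$-regular and $y$ is stray for it. We show that $T$ has at most $\rho+1$ special elements. Double counting then bounds the mean by $(\rho+1)(n-|S|)/(|S|+1)\le b_0$.

Suppose there are $\rho+2$ special elements $y$, with models $M_y$. Then $\dim\mC[T]=r-1$. Restriction to $\mC[T]$ has kernel $\F\varphi_y$, so it maps $M_y$ injectively onto a space $N_y$.

Each law $\overline{N_y}$ is within $2q^{-2r}$ of the law of $\F\varphi_z|_{\mC[T]}$ for uniform $z\notin T$. These laws therefore have the same support. By Lemma~\ref{lem:unique}, we can rescale the models so that all the $N_y$ equal one space $N$.

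Choose $w^y\in\mC[T\setminus\{y\}]$ whose $y$-th entry is $1$. Define a $K$-linear map $\psi_y:N\to\F$ by $\psi_y(\varphi|_{\mC[T]})=\varphi(w^y)$ for $\varphi\in M_y$. The $K$-linear maps $N\to\F$ form an $\F$-space of dimension at most $r+\rho$. Evaluations at words of $\mC[T]$ form a subspace of dimension $r-1$. So some nontrivial combination $\sum a_y\psi_y$ is evaluation at a word $w\in\mC[T]$.

The codeword $\sum a_yw^y-w$ is nonzero, and it has at most $\rho+2$ nonzero entries in $T$. By~\eqref{eq:lift}, it vanishes at every $z\notin T$ that is stray for none of the $\rho+2$ sets and whose functional on $\mC[T]$ is a nonzero multiple of a simple element. Its weight is thus at most
\[
\rho+2+n\big((\rho+4)q^{-2r}+q\kappa^{2\rho+3-r}\big).
\]
This is less than $\delta n$ for large $r$ and $n$, a contradiction.
\end{proof}

Since $b_0$ does not depend on $r$, the models can be glued together.

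\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Fix $0<\eta\le1/16$. Choose a clopen set $\mA'\subseteq\Omega^j$ that differs from the event $\mA$ of Lemma~\ref{lem:defect} by measure at most $\eta\theta$. Take $r$ large, in particular so large that membership in $\mA'$ depends only on $V_{j-r}$.

Let $T$ consist of the first $k+j$ coordinates in the random order. Starting from its end, cut off blocks $L_0,\dots,L_b$ of size $r$, where $b=\lfloor(k+j)/r\rfloor-1$. Put $S_0=T\setminus L_0$, and $S_i=S_0\setminus L_i$ for $i\ge1$. Below, ``regular'' means $r$-regular for $S_0$ and $2r$-regular for the other $S_i$.

Let $E$ be the event $V^{(n)}\in\mA'$. For large $n$, we claim that $\Pr[E]\ge\theta/2$ and
\[
\Pr[E\text{ holds and }S_i\text{ is not regular}]\le2\eta\theta\quad\text{for all }i.
\]
The first bound follows from weak convergence. For $i=0$, Proposition~\ref{prop:columns} and Lemma~\ref{lem:defect} show that, on $\mA$, the empirical law of $\F\varphi_y$ for $j<y\le j+m$ converges to that of a model as $m\to\infty$. Being within $q^{-2r}/2$ of a model is a clopen condition, so it transfers to $V^{(n)}$. For large $m$, a sample of $m$ coordinates also approximates the law over all coordinates, with high probability. This proves the bound for $i=0$, and the same argument with $2r$ proves it for $i=1$. The other cases follow because $E$ is unaffected by reordering $S_0$.

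By Lemma~\ref{lem:stray} and Markov's inequality conditional on $E$, there is an ordering in which:
\begin{itemize}
\item $S_0$ is regular;
\item at least $(1-16\eta)b$ of the sets $S_1,\dots,S_b$ are regular;
\item the regular sets have at most $8b_0(b+1)/\theta$ stray coordinates in total.
\end{itemize}
Fix this ordering, and consider only regular sets $S_i$, with models $M_i$. As in the previous proof, Lemma~\ref{lem:unique} lets us rescale each $M_i$ so that it restricts onto $M_0$.

Call $z$ \emph{exceptional} if $z\in L_0$, or $z$ is stray for some regular $S_i$, or $z\notin S_0$ and $\varphi_z|_{\mC[S_0]}$ is not a nonzero multiple of a simple element of $M_0$. There are at most $\varepsilon_rn$ exceptional coordinates, where $\varepsilon_r\to0$ as $r\to\infty$.

For every other $z$ there is a scalar $\lambda_z\ne0$ with
\[
\varphi_z|_{\mC[S_i]}\in\lambda_zM_i\quad\text{for all regular }S_i.
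\]
For $z\notin T$, this follows from~\eqref{eq:lift}. For $z\in S_0$, at most one of these functionals is nonzero, so there is nothing to match.

For $i\ge1$, let $W_i$ be the $K$-space of words of $\mC[S_i]$ on which $M_i$ takes values in $K$. Then
\[
\dim_KW_i\ge2r\ell-(\ell-1)(2r+\rho)\ge2r-\ell\rho.
\]
Also $\dim_K(W_i\cap\mC[S_0])\le r$, since $M_0$ contains a basis of $\mC[S_0]^*$. So the projection of $W_i$ onto $L_i$ has dimension at least $r-\ell\rho$, while the other $W_{i'}$ vanish on $L_i$.

The words of $\sum_iW_i$ that vanish on the exceptional coordinates therefore form a $K$-space of dimension at least
\[
(1-16\eta)\,b\,(r-\ell\rho)-\ell\varepsilon_rn.
\]
After dividing each nonexceptional coordinate $z$ by $\lambda_z$, these words lie in $K^n$. Let $n\to\infty$, then $r\to\infty$, then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a subsequence along which $\tau(\mC_n)$ converges in law, and refine it to obtain $\mu$. By Proposition~\ref{prop:descent}, $K(V)=\F$ almost everywhere.

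Apply Proposition~\ref{prop:columns} with $x=t$; now $M=V_t^*$. Given $\ind(V)=j$ and $\dim V_t=j-t$, the variable $\tau(V)-t$ is the number of uniform vectors needed to span $\F^{j-t}$. Letting $t\to-\infty$ gives
\[
\mu(\ind=j,\ \tau\le j+u)=\mu(\ind=j)\Pr[Y_q\le u].
\]
By~\eqref{eq:limit}, the first claim holds with $\Pr[Z=j]=\mu(\ind=j)$ and $\Pr[Z=\infty]=1-\mu(\Omega)$. The second claim follows from Lemma~\ref{lem:limit}. For the third,~\eqref{eq:gap} shows that $\tau(\mC_n)$ has bounded mean, which excludes $Z=\infty$.
\end{proof}

\section{Performance of Codes with Large Distances}\label{sec:distance}
Theorem~\ref{thm:main} gives convergence in law, while Problems~\ref{pr:one} and~\ref{pr:two} concern the mean. An elementary tail bound, in the spirit of Tillich and Z\'emor~\cite{tz}, connects the two.

\begin{theorem}\label{thm:distance}
Let $(\mC_n)$ be genuinely $q$-ary, of rate tending to $R\in(0,1)$. Suppose that $d(\mC_n)\ge\delta n$ and $d(\mC_n^\perp)\ge\delta^\perp n$ for large $n$, where $\delta,\delta^\perp>0$ and
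\begin{equation}\label{eq:criterion}
\frac{\delta}{1-R}+\frac{\delta^\perp}{R}>1-\frac1q.
\end{equation}
Then $\tau(\mC_n)\to Y_q$ in law, and
\begin{equation}\label{eq:optimal}
\begin{split}
\E[\mC_n]&=\widehat\E[n,k]+\frac{c_q}{1-R}+o(1)\\
&=\E_{\rm opt}[n,k]_q+o(1).
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Averaging the weights shows that an $i$-dimensional code of distance $d$ has support of size at least $d(1-q^{-i})/(1-1/q)$. By~\eqref{eq:criterion}, there are $i_0$ and $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$ such that the following holds for large $n$. Subcodes of dimension at least $i_0$ have support at least $\alpha(n-k+1)$ in $\mC_n$, and at least $\beta k$ in $\mC_n^\perp$.

Let $h_t$ be the dimension of the subcode vanishing on the first $t$ coordinates. Put
\begin{align*}
a_i&=\Pr[h_k=i],\\
p_i&=\Pr[h_{k-1}=i,\ h_k=i],\\
p_i'&=\Pr[h_{k-1}=i,\ h_k=i-1].
\end{align*}
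Let $i\ge i_0$. Given $h_{k-1}=i$, the next coordinate lowers the dimension with probability at least $\alpha$. So $\alpha p_i\le(1-\alpha)p_i'$.

Given $h_k=i$, the dual codewords supported on the first $k$ coordinates form an $i$-dimensional space. The last of these coordinates lies in its support with probability at least $\beta$, and then $h_{k-1}=i$. So $p_i\ge\beta a_i$ and $p_{i+1}'\le(1-\beta)a_i$. Combining the three inequalities gives
\[
a_{i+1}\le\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\,a_i,
\]
and the ratio is less than $1$. Thus $h_k$ has an exponential tail, uniformly in $n$.

While $h_t>0$, each new coordinate lowers it with probability at least $\delta$. Hence
\[
\Pr[\tau(\mC_n)>u]\le\Pr[h_k>\delta u/2]+\Pr[\mathrm{Bin}(u,\delta)<\delta u/2],
\]
which is exponentially small in $u$. Since $n/(n-k-u)\le(u+1)n/(n-k)$, the sum in~\eqref{eq:gap} is dominated. Theorem~\ref{thm:main} and dominated convergence give the limit law and the first equality in~\eqref{eq:optimal}. Proposition~\ref{prop:lower} gives the second.
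\end{proof}

\begin{remark}\label{rem:dual}
If $(\mC_n)$ is nearly defined over $K$, then so is $(\mC_n^\perp)$. Indeed, after scaling, $\mC_n$ contains a subcode $W$ of codimension $o(n)$ with a basis in $K^n$. Then $W^\perp$ also has a basis in $K^n$, and it contains $\mC_n^\perp$ with codimension $o(n)$. Each of these $o(n)$ conditions costs at most $[\F:K]$ dimensions over $K$.
\end{remark}

\begin{example}
Take the four-letter alphabet, $q=4$, and $R=1/2$. Condition~\eqref{eq:criterion} reads $\delta+\delta^\perp>3/8$, so the code or its dual has relative distance above $3/16$. By the bound of~\cite{mrrw}, binary codes with this distance have asymptotic rate at most $H(1/2-\sqrt{39}/16)<0.4991$, where $H$ is the binary entropy function. By Remark~\ref{rem:dual}, the sequence is then automatically genuinely quaternary.

The quaternary Gilbert--Varshamov distance at rate $1/2$ is about $0.1893>3/16$. Therefore \emph{every} sequence of quaternary codes of rate $1/2$ that meets this bound together with its duals satisfies~\eqref{eq:optimal}. Its excess over the MDS bound tends to $2c_4\approx0.842$ reads.
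\end{example}

\section{Performance of Algebraic Geometry Codes}\label{sec:ag}
Let $X$ be a smooth, projective, geometrically irreducible curve of genus $g$ over $\F$. Let $\mathcal P$ be a set of $n$ rational points, and let $G$ be a divisor with support disjoint from $\mathcal P$ and $2g-2<\deg G<n$. The AG code $\mC(X,\mathcal P,G)$ evaluates the Riemann--Roch space of $G$ at $\mathcal P$. It has $k=\deg G+1-g$ and distance at least $n-k+1-g$. Its dual is an AG code on the same curve and points, of distance at least $k+1-g$; see~\cite{stichtenoth}.

\begin{theorem}\label{thm:ag}
Let $(\mC_n)$ be any sequence of AG codes over $\F_q$ with $k/n\to R$ and $g/n\to\gamma<R(1-R)$. If $q$ is not prime, assume also that
\[
\gamma<\min\Big\{\frac16,\ \frac2{\kappa_0+6}\Big\},
\]
where $\kappa_0$ is the size of the largest proper subfield of $\F_q$. Then $\tau(\mC_n)\to Y_q$ in law, and~\eqref{eq:optimal} holds.
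\end{theorem}
\begin{proof}
We can take $\delta$ and $\delta^\perp$ arbitrarily close to $1-R-\gamma$ and $R-\gamma$. The left side of~\eqref{eq:criterion} is then close to $2-\gamma/(R(1-R))>1$. By Theorem~\ref{thm:distance}, it remains to show that the sequence is genuinely $q$-ary.

Suppose that a subsequence is nearly defined over a proper subfield $K$ of size $\kappa$. By Remark~\ref{rem:dual}, we may assume $R\le1/2$. The Hasse--Weil bound gives $\gamma>0$.

Shorten the code at $\max\{0,2\deg G-n+1\}$ coordinates. We obtain an AG code of length $n'$ and dimension $k'=\min\{k,n-k-2g+1\}$. It comes from a line bundle $\mL$ of degree $k'+g-1$, and
\begin{equation}\label{eq:short}
2\deg\mL<n',\qquad n'\ge n-2g-o(n).
\end{equation}
Since $\gamma<R$ and $\gamma<1/6$, the difference $k'-g$ grows linearly in $n$. Shortening lowers the dimension of a subfield subcode by at most one per coordinate, so the new codes are still nearly defined over $K$.

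Extend scalars to the algebraic closure. With suitable trivializations of $\mL$ at the $n'$ points, there is a subspace $W\subseteq H^0(\mL)$ of codimension $\Delta=o(n)$ that has a basis with all values in $K$. Raising the values to the power $\kappa$ thus defines a semilinear bijection $s:W\to W$.

Over the algebraic closure, $X$ has a nonconstant map to $\mathbb P^1$ of degree at most $(g+3)/2$; see~\cite{kl}. After composing it with a power map, its degree $a$ satisfies
\[
(g+3)/4\le a\le(g+3)/2.
\]
Write the map as $(\alpha:\beta)$, where $\alpha,\beta$ are sections, without common zeros, of a line bundle $\mM$ of degree $a$. The space
\[
N=\{h\in H^0(\mL\otimes\mM^{-1}):\alpha h,\ \beta h\in W\}
\]
has dimension at least $k'-a-2\Delta>0$.

For $h_1,h_2\in N$, the section
\[
s(\alpha h_1)s(\beta h_2)-s(\alpha h_2)s(\beta h_1)
\]
of $\mL^{2}$ vanishes at all $n'$ points. By~\eqref{eq:short} it is zero. So the map $(s(\alpha h):s(\beta h))$ does not depend on the nonzero $h\in N$. Write it as $(\alpha':\beta')$, with sections without common zeros of a line bundle $\mM'$ of degree $a'$. Then
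\[
s(\alpha h)=\alpha'h',\qquad s(\beta h)=\beta'h',
\]
for an injective semilinear map $h\mapsto h'$ into $H^0(\mL\otimes\mM'^{-1})$.

Let $P_0$ be the set of evaluation points at which all the sections $h'$ vanish. The bundle $\mL\otimes\mM'^{-1}(-P_0)$ has at least $k'-a-2\Delta$ independent sections. By the Riemann--Roch theorem and Clifford's theorem, a bundle of degree $m\ge0$ has at most $\max\{m+1-g,\ m/2+1\}$ independent sections. Hence, for large $n$,
\begin{multline}\label{eq:degree}
a'+|P_0|\le\max\{a+2\Delta,\\ 2a-(k'-g)+4\Delta+1\}<2a.
\end{multline}

At every evaluation point outside $P_0$, the definition of $s$ gives $(\alpha':\beta')=(\alpha^\kappa:\beta^\kappa)$. So $\alpha'\beta^\kappa-\beta'\alpha^\kappa$, a section of a bundle of degree $a'+\kappa a$, has at least $n'-|P_0|$ zeros. By~\eqref{eq:short},~\eqref{eq:degree} and $\gamma<2/(\kappa_0+6)$,
\[
a'+\kappa a+|P_0|<(\kappa_0+2)(g+3)/2<n'
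\]
for large $n$. The section is therefore zero, and the two maps coincide. This gives $a'=\kappa a\ge2a$, contradicting~\eqref{eq:degree}.
\end{proof}

\begin{example}
Let $q\ge81$ be a square. Take any curves and points attaining the Drinfeld--Vl\u{a}du\c{t} bound $n/g\to\sqrt q-1$, such as those of the Garcia--Stichtenoth tower~\cite{gs}. Then $\kappa_0=\sqrt q$, and the extra condition of Theorem~\ref{thm:ag} holds. All sequences of AG codes on them with $R(1-R)>1/(\sqrt q-1)$ are thus optimal up to $o(1)$ reads.

For $q=256$, that is, four nucleotides per symbol, this covers all rates in $[0.072,0.928]$. At rate $1/2$, the designed distance falls short of the Singleton bound by about $n/15$. Yet the coverage depth exceeds the MDS bound by only $2c_{256}+o(1)$ reads, where $2c_{256}\approx0.0079$.
\end{example}

\section{Conclusions and Future Work}
For good codes with good duals that are not close to a subfield, the random matrix law is the only possible limit law of a tight overhead. Together with a tail bound, this solves Problems~\ref{pr:one} and~\ref{pr:two} up to $o(1)$ for the codes of Theorems~\ref{thm:distance} and~\ref{thm:ag}, which include explicit families of constant rate.

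Three questions remain. The proof uses compactness and gives no rate of convergence. We do not know whether the constant $1-1/q$ in~\eqref{eq:criterion} can be lowered. Finally, we do not know whether the first part of Theorem~\ref{thm:main} holds without the assumption of linear distance.

\end{document}
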